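# Quantum Discriminant Analysis with an Optimal Number of Copies of the Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies of the scatter matrices $S_W$ and $S_B$, given as quantum states, are needed to find a direction within relative error $\epsilon$ of the maximum $J_*$ of Fisher's criterion and to estimate that maximum. Let $1/\kappa$ bound the eigenvalues of the regularized within-class scatter from below, let $d$ be its effective dimension, and let there be $c+1$ classes. We present an algorithm that uses $O(\kappa d/\epsilon+\kappa c/\epsilon^2)$ copies of $S_W$ and $O(\kappa c/(J_*\epsilon^2))$ copies of $S_B$. It needs no spectral gap, and its gate count is logarithmic in the feature space dimension. For $c\le d$ and $J_*$ above a constant, we show that both bounds are optimal up to constant factors. The main tool is a dimension-free operator inequality, by which an average of swaps with copies of a state approximates that state in relative error, even after the copies have been disturbed.

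## I. Introduction

High-dimensional labeled data are often reduced to a few features before they are classified. Fisher's linear discriminant analysis (LDA) selects these features by maximizing the ratio of between-class to within-class variance. Cong and Duan [1] gave a quantum algorithm for LDA whose processing stage receives the two scatter matrices as copies of density matrices. It exponentiates them by the method of [2], builds the Hermitian chain product $S_B^{1/2}S_W^{-1}S_B^{1/2}$ at a stated cost of order $\kappa^{3.5}/\epsilon^3$, and extracts its eigenvectors.

The large power of $\kappa$ is a serious limitation, because LDA is most useful when some within-class variances are small. Part of it comes from exponentiation itself. Resolving an eigenvalue $1/\kappa$ takes evolution time of order $\kappa$, and simulating this evolution takes $\Omega(\kappa^2)$ copies, even for a qubit [3]. However, LDA requires only a direction on which Fisher's criterion is nearly maximal. We ask how many copies this requires, and we find that the answer is linear in $\kappa$ at fixed effective dimension.

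Later work on quantum LDA has mostly concerned other outputs or other forms of access [4–6]. Two recent results in the copy model are closest to ours.

- Ahammad [7] estimates the max-relative entropy, which here is $\log J_*$. The number of copies is independent of the dimension but cubic in the inverse smallest eigenvalues and in $1/\epsilon$. That work also proves a lower bound of order $\kappa/\epsilon^2$ for this estimation problem.
- The relative-error tomography of Pelecanos, Spilecki, Tang and Wright [8, Theorem 1.3] solves our problem with $O(\kappa N/\epsilon^2)$ copies of $S_W$, where $N$ is the dimension of the feature space.

Our bound replaces $N/\epsilon^2$ by $d/\epsilon+c/\epsilon^2$ and keeps the running time logarithmic in $N$. Related problems for a single state include solving linear systems [9], preparing gapped eigenvectors [10], and anti-symmetrization [11]. The last of these also uses sums of swaps and reuses copies.

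Sec. II reviews Fisher's criterion and states the problem. Sec. III presents the algorithm, and Sec. IV gives the matching lower bounds. The longer proofs are in the appendices.

## II. Review of Fisher's Criterion

### The objective function

Let $S_W$ and $S_B$ be the within-class and between-class scatter matrices of data in $\mathbb C^N$, each normalized to trace one. We allow a known regularization $0\le\lambda\le1$ [12] and put $A=S_W+\lambda I$. All operators are restricted to the span of the supports of $S_W$ and $S_B$, which need not be known. For a state $\tau$, define

$$
J(\tau)=\frac{\operatorname{tr}(S_B\tau)}{\operatorname{tr}(A\tau)}. \tag{1}
$$

For a pure state this is Fisher's criterion, and for $\tau=WW^\dagger$ it is the usual trace-ratio criterion. With the notation $\|X\|_B=\|B^{-1/2}XB^{-1/2}\|$, its maximum is $J_*=\|S_B\|_A$.

### The problem

We are given numbers $\kappa,d,c\ge1$, $J_0>0$ and $0<\epsilon<1/2$, with the promise

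$$
A\ge I/\kappa,\qquad \operatorname{tr}(A^{-1}S_W)\le d,\qquad \operatorname{tr}(A^{-1}S_B)\le cJ_*,\qquad J_0\le J_*\le2J_0. \tag{2}
$$

One may always take $d\le\min(\kappa,\operatorname{rank}S_W)$ and $c\le\operatorname{rank}S_B$, and the latter rank is less than the number of classes. If the spectrum of $S_W$ decays exponentially and $\lambda=1/\kappa$, then $d=O(\log\kappa)$.

An algorithm receives copies of $S_W$ and $S_B$. It returns a quantum register and a classical record that includes a number $\tilde J$. Let $\tau$ be the state of the register conditioned on the record. We require that, with probability at least $2/3$,

$$
J(\tau)\ge(1-\epsilon)J_*\qquad\text{and}\qquad|\tilde J-J_*|\le\epsilon J_*. \tag{3}
$$

It matters that (3) measures the error by the criterion. For $\kappa\geq4$ and $\lambda=0$, consider

$$
S_B=|0\rangle\langle0|,\qquad S_W^\pm=\begin{pmatrix}1-2/\kappa&\pm1/\kappa\\ \pm1/\kappa&2/\kappa\end{pmatrix}.
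$$

The states $S_W^\pm$ have fidelity $1-O(\kappa^{-2})$, while the optimal directions are proportional to $(2,\mp1)$. Reproducing the exact direction to small constant error therefore takes $\Omega(\kappa^2)$ copies. Yet the direction $|0\rangle$ loses only a fraction $O(1/\kappa)$ of $J_*$.

## III. Quantum Algorithm for Fisher's Criterion

### Replacing a state by an average of swaps

Take a *probe* register, labeled $0$, and a *pool* of $n$ copies of a state $\rho$. Define

$$
\hat\rho=\frac1n\sum_{j=1}^n\mathrm{SWAP}_{0j}.
$$

This is a normalized Jucys–Murphy element. It is a known operator, so functions of it can be applied without consuming more copies. We use it in place of the unknown operator $\rho$ on the probe.

Such operations disturb the pool. For the analysis only, purify each copy to a vector $|\psi\rangle$, and let

$$
\mathcal N=\sum_{j=1}^n\big(I-|\psi\rangle\langle\psi|_j\big)
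$$

count the disturbed copies. Counting excitations in this way is standard in the theory of mean-field Bose gases [13, 14]. The following is proved in Appendix A.

**Theorem 1:** *Let $B>0$ be any operator on the probe, and let $\rho$ also act on the probe. Each of the four operators $\pm(\hat\rho-\rho)$ and $\pm i[\mathcal N,\hat\rho]$ is at most*

$$
B+\frac{\operatorname{tr}(\rho B^{-1})+(\|\rho\|_B+2)\,\mathcal N}{n}. \tag{4}
$$

For example, taking $B=\epsilon A$ shows that $\hat S_W+\lambda$ approximates $A$ to relative error $O(\epsilon)$ once $n\gtrsim\kappa(d+\langle\mathcal N\rangle)/\epsilon^2$. This holds however the probe is entangled with the pool. The commutator bound controls how fast the disturbance grows.

### Finding a state of low energy

As in fractional programming [15], we test whether $J_*$ exceeds $t$ by examining $S_B-tA$. Consider, more generally,

$$
D=\gamma I+\alpha S_W-\beta S_B,\qquad \hat D=\gamma I+\alpha\hat S_W-\beta\hat S_B,
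$$

with known $\gamma$ and known $\alpha,\beta>0$. Here $\hat D$ couples one probe to a pool of $n$ copies of $S_W$ and a pool of $m$ copies of $S_B$. Suppose that, for known $0<u\le1$ and $b\ge1$,

$$
D\ge I,\qquad\|S_B\|_D\le bu,\qquad\operatorname{tr}(S_BD^{-1})\le bcu. \tag{5}
$$

For a failure probability $0<\xi<1/2$ and large absolute constants $C_1\ll C_2$, set

$$
T=\Big\lceil\frac{C_1}{u\xi}\Big\rceil,\qquad K=\Big\lceil\frac{C_2bc}{\xi^2}\Big\rceil,\qquad\delta=\frac{\xi}{C_2b}.
$$

We require

$$
n\ge\frac{16\alpha^2}{\delta^2}\Big(\operatorname{tr}(S_WD^{-1})+K\|S_W\|_D\Big)+\frac{8\alpha K}{\delta}, \tag{6}
$$

together with the same inequality for $(m,\beta,S_B)$ in place of $(n,\alpha,S_W)$.

Phase estimation will use the clock state $g$ and its Fourier transform $\varphi$:

$$
g(s)\propto\Big(\frac{\sin(s/2)}{s/2}\Big)^2\Big(1-\frac{|s|}K\Big)_+,\qquad \int g^2=1,\qquad\varphi(x)=\frac1{\sqrt{2\pi}}\int g(s)e^{isx}\,ds.
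$$

> **Algorithm 1: Low-Energy Search**
>
> *Step 1*: Load the two pools. Repeat Steps 2–4 at most $T$ times, always with the same pools.
>
> *Step 2*: Place a fresh copy of $S_B$ in the probe. Apply the measurement with Kraus operators $\hat D(\hat D+i)^{-1}$ and $(\hat D+i)^{-1}$. On the first outcome, discard the probe and begin the next trial. On the second, call the probe a *candidate*.
>
> *Step 3*: Apply phase estimation to the candidate, with Kraus operators $\varphi(r-\hat D)$ for $r\in\mathbb R$. If $r\le8$, accept and return the probe.
>
> *Step 4*: Otherwise discard the probe. If there have been $K$ candidates, reject.
>
> *Step 5*: If all $T$ trials are used without acceptance, reject.

A single trial may succeed with probability as low as order $u$, so replacing the pools after each failure would cost a factor $1/u$. Appendix B shows that the pools can be kept.

**Theorem 2:** *Assume (5) and (6).*

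*(a) If $D$ has a unit eigenvector $w$ with eigenvalue at most $7$ and $\langle w|S_B|w\rangle\ge u$, then Algorithm 1 accepts with probability at least $1-\xi$.*

*(b) If the acceptance probability is at least $\xi$, then the state $\tau$ conditioned on acceptance satisfies $\operatorname{tr}(D\tau)\le13$.*

*The gate count is $\log N$ times a polynomial in $n,m,T,K,\alpha,\beta,|\gamma|$ and $1/\xi$.*

### Testing a threshold

Suppose we know that $J_*\le(1+2\eta)t$, where $0<\eta\le1/3$. We construct a test which, except with probability $\xi$, does one of two things. It either accepts and returns a state with $J(\tau)\ge(1-\eta)t$, or rejects, in which case $J_*\le(1+\eta)t$.

The variance along the best direction is unknown, so the test searches over its scale. For $j\ge0$ let

$$
t_j=\Big(1-\eta+\frac\eta{j+1}\Big)t,\qquad u_j=\frac{2^jt}{3\kappa},\qquad b_j=(j+1)(j+2),
$$

and let $(H_j)$ be the statement $S_B-t_jA\le3\eta u_jI$. Since $A\ge S_B/J_*$,

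$$
S_B-t_jA\le3\eta S_B. \tag{7}
$$

Hence $(H_j)$ holds whenever $u_j\ge1$. The test goes through the indices with $u_j<1$ in decreasing order. At stage $j$ it runs Algorithm 1 on fresh pools, with $u=u_j$, $b=b_j$, failure probability $\xi/(2b_j)$, and

$$
D=13I-\beta(S_B-t_jA),\qquad\beta=\frac2{\eta u_j},\qquad\alpha=t_j\beta.
$$

The test accepts as soon as a stage accepts, and rejects if none does.

Assume $(H_{j+1})$. Since $t_j-t_{j+1}=\eta t/b_j$, we have

$$
D\ge I+\frac{2t}{b_ju_j}A. \tag{8}
$$

Together with (2) and $J_*\le2t$, this gives (5). If $(H_j)$ is false, the lowest eigenvalue of $D$ is below $7$, and by (7) its eigenvector satisfies $\langle w|S_B|w\rangle\ge u_j$. Also, $\operatorname{tr}(D\tau)\le13$ is equivalent to $J(\tau)\ge t_j$. By Theorem 2, except with probability $\xi/b_j$, the stage either returns a state with $J(\tau)\ge t_j$ or rejects with $(H_j)$ true.

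These failure probabilities sum to at most $\xi$. If all stages reject correctly, then $(H_0)$ gives $S_B\le tA+\eta t/\kappa\le(1+\eta)tA$. The test is therefore correct.

It remains to size the pools. Eq. (8) gives $\alpha\|S_W\|_D\le b_j/\eta$. Put $D_0=D+\beta S_B=13I+\alpha A$. Since $D^{-1}\ge D_0^{-1}$ and $\alpha S_W\le D_0$,

$$
\begin{aligned}
\alpha\operatorname{tr}(S_WD^{-1})&\le\alpha\operatorname{tr}(S_WD_0^{-1})+\operatorname{tr}\big[D_0(D^{-1}-D_0^{-1})\big]\\
&\le d+\beta\operatorname{tr}(S_BD^{-1})\le d+2b_jc/\eta .
\end{aligned}
$$

Moreover $\alpha\le t\beta=6\kappa2^{-j}/\eta$, $K=O(b_j^3c/\xi^2)$ and $1/\delta=O(b_j^2/\xi)$. So (6) is met with

$$
n=O\Big(\frac{b_j^8}{2^j\xi^4}\,\kappa\Big(\frac d\eta+\frac c{\eta^2}\Big)\Big),\qquad m+T=O\Big(\frac{b_j^8}{2^j\xi^4}\,\frac{\kappa c}{t\eta^2}\Big). \tag{9}
$$

Rounding up to integers is harmless, because $2^{-j}\kappa>t/3$ and $2ct\ge cJ_*\ge1/2$. The sum $\sum_jb_j^8/2^j$ is a constant.

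### Algorithmic complexity

> **Algorithm 2: Maximizing Fisher's Criterion**
>
> *Step 1*: Set $J_-=J_0/2$ and $J_+=2J_0$. Repeat Steps 2–3 until $J_+-J_-\le\epsilon J_0$.
>
> *Step 2*: Run the threshold test with $t=(J_-+J_+)/2$ and $\eta=(J_+-J_-)/(4t)$.
>
> *Step 3*: If it accepts, set $J_-=(1-\eta)t$ and store its output in place of any earlier one. Otherwise set $J_+=(1+\eta)t$.
>
> *Step 4*: Return the stored register and $\tilde J=J_-$. The record is the list of decisions made by all stages.

Each round multiplies the length of the interval by exactly $3/4$, so the number of rounds is known in advance. Number the rounds backwards as $l=1,2,\dots$, and use $\xi=1/(10l^2)$ in round $l$. We always have $\eta\le0.3$ and $J_+=(1+2\eta)t$, so the promise of each test holds if the earlier tests were correct.

All tests are thus correct with probability more than $2/3$. In that case $J_*\in[J_-,J_+]$ throughout. At the end $J_-\ge J_*-\epsilon J_0>J_0/2$, so some test has accepted, and the stored state satisfies $J(\tau)\ge J_-$. This proves (3).

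In round $l$ we have $t\ge J_0/2$ and $\eta\ge(4/3)^{l-1}\epsilon/8$. Since $\sum_ll^8(3/4)^l$ converges, summing (9) gives the total cost.

**Theorem 3:** *Under the promise (2), Algorithm 2 achieves (3) with probability at least $2/3$ using*

$$
O\Big(\frac{\kappa d}\epsilon+\frac{\kappa c}{\epsilon^2}\Big)\text{ copies of }S_W\qquad\text{and}\qquad O\Big(\frac{\kappa c}{J_0\epsilon^2}\Big)\text{ copies of }S_B. \tag{10}
$$

*It uses $\operatorname{poly}(\kappa,d,c,1/\epsilon)\log N$ gates.*

If $J_0$ is not given, run the test with $\eta=1/4$ at $t=\kappa(5/6)^l$ for $l=0,1,\dots$, with $\xi=1/(20(l+1)^2)$. The first acceptance provides $J_0=3t/4$. When these tests are correct, the added cost is (10) at constant $\epsilon$, times $\operatorname{polylog}(2\kappa/J_*)$.

## IV. Lower Bounds

### Two lemmas

The output is a single quantum register, so it need not reveal much information about the input. Our lower bounds instead show that it cannot be as pure as (3) demands. Both lemmas are proved in Appendix C.

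**Lemma 1:** *Suppose that the top eigenvalue $J_*$ of $A^{-1}S_B$ is simple, with unit eigenvector $w$, and that the others are at most $(1-\Gamma)J_*$, where $0<\Gamma\le1$. If $J(\tau)\ge(1-\epsilon)J_*$, then*

$$
1-\langle w|\tau|w\rangle\le8\epsilon\kappa\langle w|A|w\rangle/\Gamma .
$$

**Lemma 2:** *Let $f,e_1,\dots,e_q$ be orthonormal and let $0<\vartheta\le1$. For each of the $2^q$ vectors $z=q^{-1/2}\sum_j\pm e_j$, let $w_z$ be the unit vector along $f+\vartheta z$, and let $\omega_z$ be a full-rank state. Suppose that whenever $z$ and $z'$ differ in one sign,*

$$
\operatorname{tr}(X\bar\omega^{-1}X)\le\chi,\qquad\text{where } X=\tfrac12(\omega_z-\omega_{z'}),\quad\bar\omega=\tfrac12(\omega_z+\omega_{z'}).
$$

*If, for every $z$, an algorithm acting on $\omega_z^{\otimes n}$ achieves $1-\langle w_z|\tau|w_z\rangle\le10^{-3}\vartheta^2$ with probability at least $2/3$, then $n=\Omega(1/\chi)$.*

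### Hard instances

Let $R$ be a large absolute constant, and let $c_0>0$ be sufficiently small in terms of $R$. Assume that $c$ and $d$ are integers and that

$$
1\le c\le d,\qquad3\le d\le c_0\kappa,\qquad8\le J_0\le c_0\kappa/c,\qquad\epsilon\le c_0,\qquad0\le\lambda\le1/\kappa. \tag{11}
$$

Put $a=4/\kappa$ and $u=3J_0a/2$. In the basis $e_0,\dots,e_q,e_*$, with $q\le d-2$, take

$$
A=a(I+Z)\oplus a_*,\qquad S_W=A-\lambda I,\qquad\|Z\|\le1/4,
$$

where $a_*\in[1/2,1]$ is fixed by $\operatorname{tr}S_W=1$. Then $S_W\ge I/\kappa$ and $\operatorname{tr}(A^{-1}S_W)\le d$. In each family below, $\operatorname{rank}S_B\le c$, $\theta\le1/4$ and $J_*\in[J_0,2J_0]$, so (2) holds. Only one scatter matrix varies within a family, so copies of the other carry no information.

*Family 1.* Let $q=d-2$, $\theta=R\sqrt\epsilon$ and $Z=-\theta(e_0z^T+ze_0^T)$. Let $S_B$ be the projector onto $\sqrt u\,e_0+\sqrt{1-u}\,e_*$. Then $\Gamma=1$ and

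$$
J_*=\frac{3J_0}{2(1-\theta^2)}+\frac{1-u}{a_*},\qquad w_z\propto e_0+\zeta e_*+\theta z,\qquad\zeta=\frac{a(1-\theta^2)\sqrt{1-u}}{a_*\sqrt u}.
$$

Here $\zeta$ is independent of $z$, and $\zeta^2\le a/3$. Thus $\langle w_z|A|w_z\rangle=O(1/\kappa)$, and Lemma 1 bounds the infidelity by $O(\epsilon)$, uniformly in $R$. For large $R$, Lemma 2 applies with $f\propto e_0+\zeta e_*$, $\vartheta\ge\theta/2$ and $\omega_z=S_W$. We have $\chi\le\kappa\operatorname{tr}X^2=O(\epsilon/(\kappa q))$, so $\Omega(\kappa d/\epsilon)$ copies of $S_W$ are needed.

*Family 2 ($c\ge3$).* Let $q=c-2$, $\theta=R\epsilon$ and $w_z=(e_0+z)/\sqrt2$. Take $Z=-\theta w_zw_z^T$ and $S_B=uI\oplus(1-(q+1)u)$. The optimal direction is $w_z$, with $J_*=3J_0/(2(1-\theta))$ and $\Gamma=\theta$. Lemma 1 bounds the infidelity by $O(1/R)$. Lemma 2 applies with $\vartheta=1$ and $\chi=O(\epsilon^2/(\kappa q))$, so $\Omega(\kappa c/\epsilon^2)$ copies of $S_W$ are needed.

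*Family 3 ($c\ge3$).* Keep $q$, $\theta$ and $w_z$ from Family 2. Take $Z=0$, and let $S_B$ equal $u(I+\theta w_zw_z^T)$ on the first block, with its remaining weight on $e_*$. Now $J_*=3J_0(1+\theta)/2$ and $\Gamma\ge\theta/2$. The same argument with $\omega_z=S_B$ has $\chi=O(u\epsilon^2/q)$, so $\Omega(\kappa c/(J_0\epsilon^2))$ copies of $S_B$ are needed.

*Family 4 ($c\le2$).* Here a two-point estimation bound suffices, as in [7]. Take $q=0$, $Z=0$ and $S_B$ as in Family 1, so that $J_*=u/a+(1-u)/a_*$. Multiplying either $a$ or $u$ by $1+R\epsilon$, with the other fixed, changes $J_*$ enough for $\tilde J$ to detect it. The first change leaves $S_W$ at fidelity $1-O(\epsilon^2/\kappa)$ with its original value. The second leaves $S_B$ at fidelity $1-O(u\epsilon^2)$. Since fidelity is multiplicative, $\Omega(\kappa/\epsilon^2)$ copies of $S_W$ and $\Omega(\kappa/(J_0\epsilon^2))$ copies of $S_B$ are needed.

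### Copy complexity

Combining the four families gives the converse of Theorem 3.

**Theorem 4:** *In the range (11), with $N\ge d$, every algorithm that achieves (3) with probability at least $2/3$ under the promise (2) uses*

$$
\Omega\Big(\frac{\kappa d}\epsilon+\frac{\kappa c}{\epsilon^2}\Big)\text{ copies of }S_W\qquad\text{and}\qquad\Omega\Big(\frac{\kappa c}{J_0\epsilon^2}\Big)\text{ copies of }S_B.
$$

*Each bound holds for real matrices and with unlimited copies of the other state. For $c\ge3$, both hold even if the estimate $\tilde J$ is not required.*

## V. Discussion

We have determined the copy complexity of maximizing Fisher's criterion, up to constants, in all five parameters $\kappa,d,c,J_*,\epsilon$ over the range (11). The two scatter matrices have different costs. The effective dimension affects only the number of copies of $S_W$, and it multiplies only $1/\epsilon$. The number of copies of $S_B$ decreases as the classes become better separated.

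The algorithm finds one leading direction, whereas [1] treats $p$ directions, and the optimal dependence on $p$ remains open. It holds its pools in quantum memory, and we have not optimized its polynomial gate count. The lower bounds concern copies and do not apply when the circuits preparing the states can be inverted. Finally, Theorem 1 is not specific to discriminant analysis, and it may be useful wherever an algorithm needs an unknown state only to relative accuracy.

## Appendix A: Proof of Theorem 1

Write $|\psi\rangle=\sum_a\sqrt{p_a}|a\rangle|a\rangle$ in an eigenbasis of $\rho$, and let $j'$ be the register purifying copy $j$. Put $F_j=\mathrm{SWAP}_{0j}$, $P_j=|\psi\rangle\langle\psi|_{jj'}$, $Q_j=I-P_j$ and $V=\sum_jQ_jF_jP_j$. Since $P_jF_jP_j=\rho P_j$,

$$
n(\hat\rho-\rho)=V+V^\dagger+\sum_jQ_j(F_j-\rho)Q_j,\qquad n[\mathcal N,\hat\rho]=V-V^\dagger. \tag{12}
$$

The sum in (12) lies between $-2\mathcal N$ and $2\mathcal N$.

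Expand $V^\dagger B^{-1}V$ as a double sum over $j$ and $k$. A term with $j=k$ is at most $P_jF_jB^{-1}F_jP_j=\operatorname{tr}(\rho B^{-1})P_j$. A term with $j\ne k$ equals $Q_k(P_jF_jB^{-1}F_kP_k)Q_j$. The middle factor acts by

$$
|x\rangle_0|y\rangle_j|a'\rangle_{j'}|\psi\rangle_{kk'}\ \mapsto\ |y\rangle_0|\psi\rangle_{jj'}|x\rangle_k\sum_a\sqrt{p_ap_{a'}}\,\langle a'|B^{-1}|a\rangle\,|a\rangle_{k'},
$$

so its norm is $\|\rho^{1/2}B^{-1}\rho^{1/2}\|=\|\rho\|_B$. In a vector $\Phi$, the terms with $j\neq k$ therefore contribute at most

$$
\|\rho\|_B\Big(\sum_j\|Q_j\Phi\|\Big)^2\le n\|\rho\|_B\langle\Phi|\mathcal N|\Phi\rangle.
$$

Hence $V^\dagger B^{-1}V\le n\big(\operatorname{tr}(\rho B^{-1})+\|\rho\|_B\,\mathcal N\big)$. For any phase $\omega$, completing the square gives

$$
\frac{\omega V+\bar\omega V^\dagger}n\le B+\frac{V^\dagger B^{-1}V}{n^2}.
$$

Taking $\omega=\pm1,\pm i$ and using (12) proves the theorem. ∎

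## Appendix B: Proof of Theorem 2

We write $\langle X\rangle_y=\langle y|X|y\rangle$, also for unnormalized $y$. The letter $C$ denotes absolute constants independent of $C_1$ and $C_2$. Put $p=bcu$. By taking $C_2\gg C_1$, we may assume that $K\ge2$, that $pT\le\xi K/64$, and that $\delta$ is below any fixed constant.

### Basic estimates

Let $\mathcal N$ count the disturbed copies in both pools, and set $E=D+\mathcal N/K$ and $\Delta=\hat D-D$. Apply Theorem 1 to the two pools, with $B=\delta D/(4\alpha)$ and $B=\delta D/(4\beta)$ respectively. By (6) and $D\ge I$,

$$
\pm\Delta\le\delta E,\qquad\pm i[\mathcal N,\hat D]\le\delta E. \tag{13}
$$

The operator $\hat D+\mathcal N/K$ lies between $(1-\delta)E$ and $(1+\delta)E$. Along $y_s=e^{-is\hat D}y$, its expectation changes at rate at most $(\delta/K)\langle E\rangle_{y_s}$. Grönwall's inequality gives

$$
\langle E\rangle_{y_s}\le2e^{|s|/K}\langle E\rangle_y. \tag{14}
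$$

Using (13) again, $\langle\mathcal N\rangle_{y_s}\le\langle\mathcal N\rangle_y+C\delta|s|\langle E\rangle_y$ for $|s|\le K$.

The clock $g$ is supported on $[-K,K]$ and satisfies $g(s)\le C/(1+s^2)$. By Plancherel's theorem,

$$
\int\langle\mathcal N\rangle_{\varphi(r-\hat D)y}\,dr=\int g(s)^2\langle\mathcal N\rangle_{y_s}\,ds\le\langle\mathcal N\rangle_y+C\delta\langle E\rangle_y. \tag{15}
$$

Up to a factor $\Theta(1)$, the function $\varphi$ is the convolution of $(1-|x|)_+$ with the Fejér density $(1-\cos Kx)/(\pi Kx^2)$. Therefore

$$
\int_{-1}^1\varphi^2\ge\frac1C,\qquad0\le\varphi(x)\le\frac C{Kx^2}\quad\text{for }|x|\ge2. \tag{16}
$$

### Disturbance of the pools

Purify all probes, and keep the discarded ones as spectators. Each sequence of outcomes then defines an unnormalized vector, which we call a branch. Sums over branches include integrals over the readings $r$, and branches that have stopped remain unchanged.

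Let $\phi$ be a running branch, and let $x$ be $\phi$ with a fresh probe attached. Step 2 splits $x$ into the candidate $y=(\hat D+i)^{-1}x$ and the vector $\hat Dy$. Substituting $x=(\hat D+i)y$ gives

$$
\langle\mathcal N\rangle_{\hat Dy}+\langle\mathcal N\rangle_y-\langle\mathcal N\rangle_\phi=\langle i[\mathcal N,\hat D]\rangle_y\le\delta\langle E\rangle_y. \tag{17}
$$

By (5),

$$
\langle\hat D\rangle_y=\operatorname{Re}\langle y|x\rangle\le\tfrac14\langle D\rangle_y+\langle D^{-1}\rangle_x\le\tfrac14\langle E\rangle_y+p\|\phi\|^2.
$$

Since $E=\hat D-\Delta+\mathcal N/K$ and $\delta\le1/4$, it follows that

$$
\tfrac12\langle E\rangle_y\le p\|\phi\|^2+\langle\mathcal N\rangle_y/K. \tag{18}
$$

For small $\delta$, Eqs. (15), (17) and (18) combine to give

$$
\langle\mathcal N\rangle_{\hat Dy}+\Big(1-\frac1K\Big)\int\langle\mathcal N\rangle_{\varphi(r-\hat D)y}\,dr\le\langle\mathcal N\rangle_\phi+p\|\phi\|^2-\tfrac14\langle E\rangle_y. \tag{19}
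$$

Give a branch that has had $\ell$ candidates the weight $(1-1/K)^\ell$. This weight lies in $[1/4,1]$, because $\ell\le K$. Multiply (19) by the weight of $\phi$, and sum over branches and trials. The terms in $\mathcal N$ telescope, and initially $\langle\mathcal N\rangle=0$. Since $E\ge I$, we obtain, at every time,

$$
\sum_{\text{branches}}\langle\mathcal N\rangle\le4pT\le K,\qquad\sum_{\text{candidates so far}}\|y\|^2\le16pT\le\frac{\xi K}4. \tag{20}
$$

The second sum is the expected number of candidates. Thus Step 4 rejects with probability at most $\xi/4$.

### Quality of the accepted state

Let $f(x)=\int_{-\infty}^8\varphi(r-x)^2dr$. By (16), $(x-10)f(x)\le C/K^2$ for all real $x$. With (20), this gives

$$
\sum_{\text{accepted}}\langle\hat D-10\rangle=\sum_{\text{candidates}}\big\langle(\hat D-10)f(\hat D)\big\rangle_y\le C/K.
$$

Let $P$ be the acceptance probability. From $(1-\delta)D\le\hat D+\delta\mathcal N/K$ and (20),

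$$
(1-\delta)P\operatorname{tr}(D\tau)\le10P+C/K+\delta\le10P+\xi/2.
$$

Hence $\operatorname{tr}(D\tau)\le12$ whenever $P\ge\xi/2$. This proves (b).

### Probability of acceptance

Let $Dw=\mu w$ with $1\le\mu\le7$, and put $v=S_Bw/\sqrt{\langle w|S_B|w\rangle}$. The Cauchy–Schwarz inequality and (5) give

$$
|v\rangle\langle v|\le S_B,\qquad\langle w|v\rangle\ge\sqrt u,\qquad\langle v|D^{-1}|v\rangle\le bu. \tag{21}
$$

Let $\phi$ be a running branch, normalized for now. Put

$$
\chi=w\otimes\phi,\qquad\Lambda=\langle E\rangle_\chi\le7+\langle\mathcal N\rangle_\phi/K,\qquad\chi_s=e^{-is(\hat D-\mu)}\chi,\qquad e_s=\chi_s-\chi.
$$

Since $(\hat D-\mu)\chi=\Delta\chi$,

$$
\|e_s\|^2\le2\Big|\int_0^s\langle\chi|\Delta|\chi_{s'}\rangle\,ds'\Big|,\qquad\langle\hat D-\mu\rangle_{e_s}=2\langle\Delta\rangle_\chi-2\operatorname{Re}\langle\chi|\Delta|\chi_s\rangle.
$$

By (13) and (14), both $|\langle\chi|\Delta|\chi_s\rangle|$ and $|\langle\Delta\rangle_{e_s}|$ are at most $C\delta\Lambda e^{|s|/K}$. Writing $D=\mu+(\hat D-\mu)-\Delta$, we find

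$$
\langle D\rangle_{e_s}\le C\delta\Lambda\,h(s)^2,\qquad h(s)=\sqrt{1+|s|}\;e^{|s|/(2K)}.
$$

It follows from (21) that

$$
\big|\langle\chi|e^{is\hat D}|v\otimes\phi\rangle-e^{is\mu}\langle w|v\rangle\big|=|\langle e_s|v\otimes\phi\rangle|\le C\sqrt{\delta\Lambda bu}\;h(s). \tag{22}
$$

The Kraus operator for a candidate with reading $r$ is $G_r(\hat D)$, where $G_r(x)=\varphi(r-x)/(x+i)$. We have $G_r(x)=\int e^{isx}\nu_r(s)\,ds$, where $\nu_r$ is the convolution of $(2\pi)^{-1/2}g(s)e^{-isr}$ with $-ie^{-s}\mathbf 1_{s\ge0}$. The weight $h$ is submultiplicative, and its integral against the modulus of either factor is at most $C$. Thus $\int|\nu_r|h\le C$, and (22) yields

$$
\|G_r(\hat D)(v\otimes\phi)\|\ge|G_r(\mu)|\sqrt u-C\sqrt{\delta\Lambda bu}.
$$

Use $(a_1-a_2)_+^2\ge a_1^2/2-a_2^2$ and integrate over $r\in[\mu-1,\mu+1]\subset(-\infty,8]$. By (16) and (21), the next trial accepts with probability at least $u/C-C\delta bu\Lambda$.

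Let $P'$ be the probability of reaching Step 5. Before every trial, the running branches have total probability at least $P'$. Summing over these branches and the $T$ trials, and using (20),

$$
1\ge T\big(uP'/C-C\delta bu\big).
$$

Hence $P'\le C/(uT)+C\delta b\le\xi/4$. The total probability of rejection is at most $\xi/2$, which proves (a).

### Implementation

Each of the two measurements attaches, to an eigenvector of $\hat D$ with eigenvalue $x$, an explicit ancilla state that is $O(1)$-Lipschitz in $x$. For Step 3 this follows from $\int s^2g^2\le C$. We implement it by coherent phase estimation of $\hat D$, controlled preparation of a discretized ancilla state, and uncomputation.

Since $\hat D$ is a known combination of $n+m$ swaps and the identity, a product formula achieves total error $\zeta$ with the stated gate count times $\operatorname{poly}(1/\zeta)$. Only controlled swaps touch the data, so the data stay in the span of the two supports. Take $\zeta$ to be a small multiple of $\xi/(|\gamma|+\alpha+\beta)$. The resulting errors fit within the margins left above, from $\xi/2$ to $\xi$ and from $12$ to $13$. ∎

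## Appendix C: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $v=\langle w|A|w\rangle\ge1/\kappa$. We may assume $8\epsilon\kappa v/\Gamma\le1$, so that $\epsilon\le\Gamma/8$. Write $\tau$ as a mixture of unit vectors $x=\alpha w+x'$ with $\langle w|A|x'\rangle=0$. Put $U=\mathbb E\langle x'|A|x'\rangle$ and $Y=\mathbb E\|x'\|^2\le\kappa U$. Then

$$
\Gamma J_*U\le\operatorname{tr}[(J_*A-S_B)\tau]\le\epsilon J_*\big(v\,\mathbb E|\alpha|^2+U\big),
$$

so $U\le2(\epsilon v/\Gamma)\,\mathbb E|\alpha|^2$. Since $\mathbb E|\alpha|^2\le2+2Y$, we get $Y\le4(\epsilon\kappa v/\Gamma)(1+Y)$, and hence $Y\le8\epsilon\kappa v/\Gamma$. The infidelity is at most $Y$. ∎

*Proof of Lemma 2.* We combine Assouad's averaging argument [16] with Matsumoto's reverse test [17].

The vectors $y_j=e_j-\vartheta z_jf$ are orthogonal to $w_z$, and their Gram matrix is $I+\vartheta^2zz^T\le2I$. A successful output thus satisfies $\sum_j\langle y_j|\tau|y_j\rangle\le\vartheta^2/500$. For at least nine tenths of the indices $j$, it therefore satisfies

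$$
\langle y_j|\tau|y_j\rangle\le\frac{\vartheta^2}{50q},\qquad\langle f|\tau|f\rangle\ge\frac14. \tag{23}
$$

The second inequality holds because $|\langle f|w_z\rangle|^2\ge1/2$. Averaging over $j$ and $z$, we find an index $j$ and inputs $z^\pm$, differing only in the sign of $z_j$, whose probabilities of (23) sum to at least $1.2$. Denote the corresponding states and vectors by $\omega_\pm$ and $y^\pm$.

Diagonalize $\bar\omega^{-1/2}X\bar\omega^{-1/2}=\sum_ax_a|a\rangle\langle a|$. Then

$$
\omega_\pm=\sum_a(1\pm x_a)\,\bar\omega^{1/2}|a\rangle\langle a|\bar\omega^{1/2}.
$$

These are mixtures of the same pure states, with probabilities $\pi_a(1\pm x_a)$, where $\pi_a=\langle a|\bar\omega|a\rangle$. Since $\sum_a\pi_ax_a^2\le\chi$, the two distributions have Bhattacharyya coefficient at least $1-\chi$. Their $n$-fold products are thus within total variation distance $\sqrt{2n\chi}$.

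Suppose that $\sqrt{2n\chi}\le0.01$. The pointwise minimum of the two product distributions defines an operator $\Omega$ with $0\le\Omega\le\omega_\pm^{\otimes n}$ and $\operatorname{tr}\Omega\ge0.99$. Let $G$ be the set of records for which (23) holds under both inputs. Under $z^+$, this set has probability at least $1.2-0.01-1=0.19$.

Let $\tau_0$ be the unnormalized output on input $\Omega$, summed over the records in $G$. Then

$$
\langle f|\tau_0|f\rangle\ge0.19/4-0.01>0.03.
$$

On the other hand, $\tau_0$ is dominated by the corresponding outputs for both $z^+$ and $z^-$. Since $y^--y^+=2\vartheta q^{-1/2}f$, Eq. (23) gives

$$
\frac{4\vartheta^2}q\langle f|\tau_0|f\rangle\le2\langle y^+|\tau_0|y^+\rangle+2\langle y^-|\tau_0|y^-\rangle\le\frac{4\vartheta^2}{50q}.
$$

So $\langle f|\tau_0|f\rangle\le0.02$, a contradiction. Hence $n>1/(20000\chi)$. ∎
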